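# Lossless Distribution Embeddings: Lifting Blackwell's theorem to Wasserstein space

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative distribution embedding (GDE) reads one set of samples and writes another. It should lose no statistical information, and it should respect Wasserstein geometry. We determine when both demands can be met for large sets.

We first characterize the limits of lossless set-to-set models: they are the nonlinear maps between spaces of distributions that obey a data-processing inequality. We then find the optimal rate at which a Wasserstein-nonexpansive model converts samples of one family into samples of another. The only obstructions are multivariate Rényi divergences and unbalanced transport costs on graphs.

The conversion is exact for finite families with bounded likelihood ratios on compact spaces. For smooth statistical manifolds on finite alphabets, every output probability is correct up to a factor $1+o(1)$. This extends the large-sample Blackwell theorem to continuous parameters, even without the geometric constraint. As consequences, we classify the additive divergences of finite families that contract under nonexpansive channels, and we characterize the injective encoders that admit lossless Lipschitz generators.

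## 1 Introduction

Many learning problems take a whole population of samples as their input. Fishman et al. [1] proposed autoencoding such populations, with an encoder that depends only on the empirical distribution and a generator that samples independently given the code. They interpret the code as an approximately sufficient statistic. They also observe that latent distances track the Wasserstein distance $W_2$ (see also [2]), and they ask when this happens.

Sufficiency and transport geometry are usually studied separately. Blackwell's comparison of experiments [3] says when one family can be simulated from another, but it allows arbitrarily unstable simulators. Optimal transport measures stability, but ignores likelihoods. To understand a model that is both sufficient and stable, one needs a comparison theory with both constraints.

We give such a theory for large sets. The two constraints interact, and unbalanced optimal transport describes their interaction completely. The GDE architecture turns out to be universal: every rate below the optimum is achieved by a model that asymptotically encodes the empirical distribution and then samples independently.

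## 2 Setting and methods

### 2.1 A motivating example

On the points $0,1,L\in\mathbb R$, take
$$P_1=\tfrac1{21}(16,1,4),\qquad P_2=\tfrac1{21}(1,16,4).$$
Suppose we wish to turn samples of the pair with $L=2$ into samples of the pair with $L=3$, without increasing distances. The two pairs are statistically identical, and $W_2^2(P_1,P_2)=15/21$ for both.

Nevertheless, a positive fraction of the samples must be lost. Our results show that a lossless model that keeps almost all samples must also preserve the normalized geometric mean of $P_1$ and $P_2$, which is uniform. Its squared distance from $P_1$ would grow from $16/21$ to $29/21$. The obstruction lies at a distribution that belongs to neither family.

### 2.2 Lossless and nonexpansive channels

Let $P=(P_\theta)_{\theta\in\Theta}$ and $Q=(Q_\theta)_{\theta\in\Theta}$ be families of laws on compact metric spaces $\mathcal X$ and $\mathcal Y$. We work in either of two regimes.

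- **(F) Finite families.** Here $2\le|\Theta|<\infty$ and the $P_\theta$ are distinct. In each family the laws have full support and bounded log-likelihood ratios.
- **(M) Statistical manifolds.** Here $\mathcal X,\mathcal Y$ are finite and $\Theta\subset\mathbb R^d$ is open. Both families are strictly positive and $C^2$ in $\theta$. The map $\theta\mapsto P_\theta$ is injective and has nonsingular Fisher information.

Product spaces carry the metric $d(x,x')^2=\sum_i d(x_i,x_i')^2$. We write $\nu^m$ for a product law and $\nu_x$ for the empirical distribution of $x$. A channel is a Markov kernel.

**Definition 1.** Fix a rate $r>0$, put $n=\lfloor rm\rfloor$, and let $K_m$ be channels from $\mathcal X^m$ to $\mathcal Y^n$.

1. They are *lossless* if $(1-o(1))Q_\theta^n\le P_\theta^mK_m\le(1+o(1))Q_\theta^n$ as measures, uniformly on compact subsets of $\Theta$. They are *exact* if $P_\theta^mK_m=Q_\theta^n$ for all $\theta$ and all large $m$.
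2. They are *nonexpansive* if $W_2(K_m(x),K_m(x'))\le d(x,x')+o(\sqrt m)$ uniformly. We call the last term the *defect*.
3. They *realize* a map $F:\mathcal P(\mathcal X)\to\mathcal P(\mathcal Y)$ if $\sup_xW_2\big(K_m(x),F(\nu_x)^n\big)=o(\sqrt m)$.

The channel $x\mapsto F(\nu_x)^n$ is a GDE, with $F$ the composition of encoder and generator. The scale $\sqrt m$ corresponds to root-mean-square distance between sets. Other Lipschitz constants are covered by rescaling $\mathcal Y$.

### 2.3 A complete list of obstructions

Let $\alpha:\Theta\to\mathbb R$ be finitely supported with sum $1$. Suppose that either all its entries are nonnegative or exactly one is positive. The *multivariate Rényi divergence* is, up to normalization,
$$R_\alpha(P)=\Big|\log\int\prod_\theta (dP_\theta)^{\alpha_\theta}\Big|.$$

For $N\ge1$ and finitely many weights $w_{uv},a_{v\theta}\ge0$, the *entropy-transport cost* is
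$$E_{w,a}(P)=\inf_{\nu_1,\dots,\nu_N}\Big\{\sum_{u<v}w_{uv}W_2^2(\nu_u,\nu_v)+\sum_{v,\theta}a_{v\theta}\,\mathrm{KL}(\nu_v\|P_\theta)\Big\}.$$
With one edge and one entropy term at each end, this is the usual unbalanced transport problem. Define
$$\rho=\inf_\alpha\frac{R_\alpha(P)}{R_\alpha(Q)},\qquad \rho_W=\min\Big\{\rho,\ \inf_{w,a}\frac{E_{w,a}(P)}{E_{w,a}(Q)}\Big\},$$
where a ratio with zero denominator is $+\infty$.

> **Proposition 1 (Informal statement of Theorem 1).** Lossless conversion is possible at rates below $\rho$ and impossible above. For $r<\rho$, a continuous map $F$ is realized by lossless channels if and only if
> $$r\,\mathrm{KL}(F(\nu)\|Q_\theta)\le \mathrm{KL}(\nu\|P_\theta)\quad\text{for all }\nu\text{ and }\theta.\tag{1}$$

> **Proposition 2 (Informal statement of Theorem 2).** The optimal rate of lossless nonexpansive conversion is $\rho_W$.

The difficulty is sufficiency. The GDE $F(\nu_x)^n$ is generally not lossless. It adds sampling noise to estimation noise, and it can misweight rare sets by exponential factors. We repair all of these probabilities at once, for every $\theta$, while moving the output negligibly in $W_2$.

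## 3 Related work

Mu, Pomatto, Strack and Tamuz [4] showed that Rényi divergences govern large-sample Blackwell dominance for pairs of laws, and they classified the additive monotone divergences. Farooq, Fritz, Haapasalo and Tomamichel [5] treated finitely many laws on a finite alphabet by real-algebraic methods. The rate $\rho$ in those cases is due to these works, and Theorem 3 is modeled on [4]. They impose no geometry and have finite $\Theta$. Our proofs do not use their theorems.

For smooth families, Le Cam's theory [6] compares experiments in total variation through Gaussian limits. We borrow its preliminary estimator and its Gaussian randomization. Total variation does not control relative errors on rare sets, which need a separate construction.

Entropy-transport problems were developed by Liero, Mielke and Savaré [7] and by Chizat et al. [8]. Gozlan [9] and Yu [10] connect transport and entropy through Sanov's theorem. Wasserstein-contracting kernels are central to Ollivier's curvature [11]. Dualizing a Lipschitz extension problem into inequalities on weighted graphs follows Ball [12]. Li and Zhao [13] and García Trillos, Jaffe and Sen [14] use Wasserstein information to bound the sensitivity of estimators.

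To our knowledge, the characterization (1), the rate $\rho_W$, and the relative-error theorem for manifolds are new.

## 4 Statistical and geometric consequences

### 4.1 Which divergences can a stable model not increase?

Without geometry, additivity and data processing single out mixtures of Rényi divergences [4]. Restricting to stable channels admits more divergences, such as $W_2^2$, and Proposition 2 identifies all of them.

> **Proposition 3 (Informal statement of Theorem 3).** On finite families over finite metric spaces, the additive divergences that contract under nonexpansive channels are exactly the limits of nonnegative combinations of Rényi divergences and entropy-transport costs.

### 4.2 When is the latent geometry Wasserstein?

For a finitely supported probability vector $\alpha$, let $P_\alpha\propto\prod_\theta(dP_\theta)^{\alpha_\theta}$. These laws form the *log-convex hull* of the family.

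> **Proposition 4 (Informal statement of Corollary 1).** An injective encoder $\phi$ has lossless $\beta$-Lipschitz generators if and only if some $\beta$-Lipschitz decoder $g$ makes $g\circ\phi$ obey data processing. If $\phi$ is also $\lambda$-Lipschitz, latent distances agree with $W_2$ up to distortion $\lambda\beta$ on the entire log-convex hull.

Thus sufficiency and stability force Wasserstein geometry even on distributions absent from training. This also has a cost. Two laws always embed isometrically in a line, yet autoencoding two laws losslessly can require $\lambda\beta$ to be arbitrarily large.

## 5 Discussion

For large sets, the linear maps of Blackwell's theorem are replaced by nonlinear maps on Wasserstein space satisfying (1). Constraints such as Lipschitz continuity or a Euclidean latent space can then be imposed directly on these maps.

**Limitations.** The results describe what lossless models can do, and make no claim about training dynamics. Our regimes exclude Gaussian families on $\mathbb R^d$. We remove the defect only when $\Theta,\mathcal X,\mathcal Y$ are all finite. We do not decide whether the critical rates are attained.

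**Extensions.** Natural next cases are unbounded likelihood ratios, manifolds on continuous sample spaces, and generators that are Lipschitz for each value of their noise.

## A Background

**Transport and entropy.** The space $\mathcal P(\mathcal X)$ is compact, and $W_2$ metrizes its weak topology. Both $W_2^2$ and KL are jointly convex, lower semicontinuous and additive on products. On a product space each is at least the sum over marginals, provided for KL that the second argument is a product. So if $\bar\pi$ is the average marginal of a law $\pi$ on $\mathcal Y^n$, then
$$nW_2^2(\bar\pi,\bar\pi')\le W_2^2(\pi,\pi'),\qquad n\,\mathrm{KL}(\bar\pi\|Q_\theta)\le\mathrm{KL}(\pi\|Q_\theta^n).\tag{2}$$
Changing one argument of $W_2^2$ by $\delta$ in total variation changes its value by at most $\delta\cdot\mathrm{diam}^2$.

**Divergences.** The facts above show that $E_{w,a}$ is additive on products of families. With the data-processing inequality, they show that it contracts under nonexpansive channels without defect. Each $R_\alpha$ is additive, and contracts under all channels by Jensen's inequality.

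For $\alpha\ge0$,
$$\sum_\theta\alpha_\theta\,\mathrm{KL}(\nu\|P_\theta)=\mathrm{KL}(\nu\|P_\alpha)+R_\alpha(P).\tag{3}$$
If only $\alpha_\theta$ is positive, put $\lambda_j=-\alpha_j$ and $\ell_j=\log(dP_\theta/dP_j)$ for $j\ne\theta$. Then
$$R_\alpha(P)=\log\mathbb E_{P_\theta}e^{\lambda\cdot\ell}=\max_\nu\{\lambda\cdot\mathbb E_\nu\ell-\mathrm{KL}(\nu\|P_\theta)\}.\tag{4}$$

**Large deviations** [16]. Sanov's theorem gives, for closed $U$,
$$P_\theta^m(\nu_x\in U)\le\exp\big(-m\inf_U\mathrm{KL}(\cdot\|P_\theta)+o(m)\big).$$
Now take bounded i.i.d. vectors with log-moment generating function $\Lambda$, and let $v<u$ coordinatewise. By Cramér's theorem and convex duality, their mean exceeds $v$ in every coordinate with probability at least
$$\exp\big(-m\sup_{\lambda\ge0}[\lambda\cdot u-\Lambda(\lambda)]-o(m)\big).$$

**Finite alphabets.** For a law $p$ on a finite set $\mathcal X$ and $0\le s<1$, Agrawal [17] proves
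$$\mathbb E_{p^m}\,e^{sm\,\mathrm{KL}(\nu_x\|p)}\le(1-s)^{-(|\mathcal X|-1)}.\tag{5}$$

For $s>1$ and $p$ in a compact set of positive laws, there is $C$ such that
$$\mathrm{KL}(\nu'\|p)\le s\,\mathrm{KL}(\nu\|p)+C|\nu'-\nu|^2.$$
Indeed, along counterexamples with $C\to\infty$, both $\nu-p$ and $\nu'-p$ would tend to zero. There KL is $1+o(1)$ times a quadratic form, for which the inequality is elementary. Since $\nu^m(x)/p^m(x)\le e^{m\mathrm{KL}(\nu_x\|p)}$, we obtain
$$\sqrt m\,|\nu_x-\nu|\le L\quad\Longrightarrow\quad \nu^m(x)\le C_{s,L}\,e^{sm\,\mathrm{KL}(\nu\|p)}\,p^m(x).\tag{6}$$

## B Theory

### B.1 From divergences to maps

**Lemma 1.**

(i) If $0<r<\rho$ and $\nu$ has finite relative entropy with respect to the $P_\theta$, then some $\mu$ satisfies $r\,\mathrm{KL}(\mu\|Q_\theta)\le\mathrm{KL}(\nu\|P_\theta)$ for all $\theta$.

(ii) We have $rE_{w,a}(Q)\le E_{w,a}(P)$ for all $w,a$ if and only if some $F$ satisfies (1) and
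$$rW_2^2(F(\nu),F(\nu'))\le W_2^2(\nu,\nu')\quad\text{for all }\nu,\nu'.\tag{7}$$

(iii) Assume (M), let $\Theta_0\subset\Theta$ be compact, and let $r<\tau\rho$ with $0<\tau<1$. There is $\sigma<1$ such that for each $\theta_0\in\Theta_0$ and $\mu\in\mathcal P(\mathcal Y)$, some $\nu\ge(1-\tau)P_{\theta_0}$ satisfies $\mathrm{KL}(\nu\|P_{\theta_0})\le\sigma r\,\mathrm{KL}(\mu\|Q_{\theta_0})$ and
$$\Psi(\theta):=\mathbb E_\nu\log\frac{P_{\theta_0}}{P_\theta}-r\,\mathbb E_\mu\log\frac{Q_{\theta_0}}{Q_\theta}\ge(1-\tau)\,\mathrm{KL}(P_{\theta_0}\|P_\theta)\quad\text{for all }\theta.\tag{8}$$

*Proof.* Consider finitely many constraints $f_i\le b_i$ on a compact convex set, with each $f_i$ convex, lower semicontinuous and bounded below. They are feasible provided that $\min\sum c_if_i\le\sum c_ib_i$ for all strictly positive $c$.

To see this, note that the feasible right-hand sides form a closed, convex, upward-closed set. If $b$ lay outside it, a nonnegative $c$ would strictly separate them. Increasing every $c_i$ slightly would preserve the separation. Infinite systems reduce to finite ones by compactness.

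For (i), apply this principle on $\mathcal P(\mathcal Y)$ and use (3).

For (ii), apply it on $\mathcal P(\mathcal Y)^{\mathcal P(\mathcal X)}$ to the constraints (1) and (7), omitting those with infinite right side. A weighted sum of left sides has minimum $rE_{w,a}(Q)$, while the corresponding sum of right sides is at least $E_{w,a}(P)$. For the converse, substitute $F(\nu_v)$ into $E_{w,a}(Q)$.

For (iii), apply the principle on $\mathcal P(\mathcal X)$, using (4) at rate $r/\tau$. This gives $\nu'$ with
$$\tau\,\mathrm{KL}(\nu'\|P_{\theta_0})\le r\,\mathrm{KL}(\mu\|Q_{\theta_0}),\qquad \tau\,\mathbb E_{\nu'}\log\frac{P_{\theta_0}}{P_\theta}\ge r\,\mathbb E_\mu\log\frac{Q_{\theta_0}}{Q_\theta}\quad\text{for all }\theta.$$
Then $\nu=\tau\nu'+(1-\tau)P_{\theta_0}$ satisfies (8). The ratio of $\mathrm{KL}(\nu\|P_{\theta_0})$ to $\tau\,\mathrm{KL}(\nu'\|P_{\theta_0})$ is below $1$ by strict convexity, and it tends to $\tau$ as $\nu'\to P_{\theta_0}$. By compactness it is at most some $\sigma<1$. ∎

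### B.2 Exact correction for finite families

**Motivation.** Suppose a channel produces no output much too often. We show that it can be made exact by redirecting an exponentially small fraction of each input.

**Lemma 2.** Assume (F) and $r<\rho$. Suppose channels $K^0$ from $\mathcal X^m$ to $\mathcal Y^n$ and sets $T_\theta\subset\mathcal X^m$ satisfy, for some $c>0$, all $\theta$ and all large $m$,
$$K^0(x)\le(1+e^{-cm})Q_\theta^n\ \text{ for }x\in T_\theta,\qquad \int_{T_\theta^c}K^0(x)\,P_\theta^m(dx)\le e^{-cm}Q_\theta^n.\tag{9}$$
Then there are exact channels $K$ with $\sup_x\|K(x)-K^0(x)\|_{\rm TV}\le e^{-c'm}$ for some $c'>0$ and all large $m$.

*Proof.* Let $\Theta=\{1,\dots,k\}$ and $q_\theta=dQ_\theta^n/dQ_1^n$. Choose $\tau<1$ with $r<\tau\rho$.

**Step 1: An input event for each output.** Let $B$ bound the absolute log-likelihood ratios of $P$, and let $\kappa=\min_{j\ne\theta}\mathrm{KL}(P_\theta\|P_j)>0$. Choose $\sigma\in(0,1)$ with
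$$3\gamma:=(1-\tau)\kappa-(1-\sigma)B>0.$$

Fix $\theta$, take $\ell$ as in (4), and put $\Lambda(\lambda)=\log\mathbb E_{P_\theta}e^{\lambda\cdot\ell}$. For $\lambda\ge0$ we have $\Lambda(\lambda)\ge\kappa|\lambda|_1$ and $\Lambda(\lambda/\sigma)\le\Lambda(\lambda)+(\sigma^{-1}-1)B|\lambda|_1$. Hence
$$\sigma\tau\Lambda(\lambda/\sigma)\le\Lambda(\lambda)-3\gamma|\lambda|_1.\tag{10}$$

For $u\in\gamma\mathbb Z^{k-1}$, define
$$C_{\theta,u}=\Big\{y:\ u_j\le\tfrac1m\log\tfrac{q_\theta}{q_j}(y)<u_j+\gamma\ \text{ for all }j\ne\theta\Big\},$$
$$A_{\theta,u}=\Big\{x:\ \tfrac1m\textstyle\sum_i\ell_j(x_i)>u_j+2\gamma\ \text{ for all }j\ne\theta\Big\}.$$
The cells $C_{\theta,u}$ are nonempty only for $u$ in a finite set independent of $m$.

Put $J(u)=\sup_{\lambda\ge0}[\lambda\cdot u-\tau\Lambda(\lambda)]$. Chernoff's bound with $rR_\alpha(Q)\le\tau R_\alpha(P)$ gives the first estimate below. Cramér's bound at $u+3\gamma\mathbf 1$ with (10) gives the second:
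$$Q_\theta^n(C_{\theta,u})\le e^{-mJ(u)},\qquad P_\theta^m(A_{\theta,u})\ge e^{-\sigma mJ(u)-o(m)}.\tag{11}$$
Cells with $J(u)=\infty$ are null, and we discard them.

For $y\in C_{\theta,u}$ write $A_\theta(y)=A_{\theta,u}$. The definitions give
$$M_{j\theta}(y):=\frac{P_j^m(A_\theta(y))}{P_\theta^m(A_\theta(y))}\le e^{-\gamma m}\frac{q_j(y)}{q_\theta(y)}\quad(j\neq\theta),\qquad M_{\theta\theta}(y)=1.\tag{12}$$

**Step 2: Filling a deficit.** Put $\varepsilon=e^{-\delta m}$ with $0<\delta<\min(c,\gamma)$. Let $\mathcal S$ consist of the functions $s:\mathcal X^m\to[0,1]$ that are measurable for the algebra generated by the $A_{\theta,u}$ and satisfy $\int s\,dP_\theta^m=\varepsilon$ for every $\theta$. This set is finite-dimensional, compact and convex, and it contains the constant $\varepsilon$.

For $s\in\mathcal S$, define the deficit
$$D_\theta=Q_\theta^n-\int(1-s(x))K^0(x)\,P_\theta^m(dx).$$
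It has total mass $\varepsilon$. By (9), the subtracted measure is at most $[(1-\varepsilon)(1+e^{-cm})+e^{-cm}]Q_\theta^n$. So for large $m$, the density $d_\theta=dD_\theta/dQ_1^n$ satisfies
$$\tfrac\varepsilon2q_\theta\le d_\theta\le q_\theta.$$

By (12), $M_{j\theta}d_\theta\le2\varepsilon^{-1}e^{-\gamma m}d_j\le d_j/k$ for $j\ne\theta$. Thus $b\mapsto d-(M-I)b$ maps the box $\prod_\theta[0,d_\theta]$ into itself, and it contracts the norm $\max_\theta|b_\theta|/d_\theta$. Therefore $M(y)$ is invertible, and $b=M^{-1}d$ satisfies $0\le b_\theta\le d_\theta$.

Define the nonnegative kernel
$$N_s(x,dy)=\sum_\theta\frac{\mathbf 1\{x\in A_\theta(y)\}}{P_\theta^m(A_\theta(y))}\,b_\theta(y)\,Q_1^n(dy).$$
The equation $Mb=d$ says that $P_j^mN_s=D_j$ for every $j$.

**Step 3: Balancing the mass.** Let $s'(x)=N_s(x,\mathcal Y^n)$. By (11),
$$s'(x)\le\sum_{\theta,u}\frac{D_\theta(C_{\theta,u})}{P_\theta^m(A_{\theta,u})}\le\sum_{\theta,u}\min\{\varepsilon,e^{-mJ(u)}\}\,e^{\sigma mJ(u)+o(m)}\le\varepsilon^{1-\sigma}e^{o(m)}.$$
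Also $\int s'\,dP_j^m=D_j(\mathcal Y^n)=\varepsilon$. So $s\mapsto s'$ is an affine map of $\mathcal S$ into itself, and Brouwer's theorem gives a fixed point $s$.

Then $K=(1-s)K^0+N_s$ is a Markov kernel with $P_\theta^mK=Q_\theta^n$. Its total variation distance from $K^0(x)$ is at most $s(x)$, which is exponentially small. ∎

### B.3 Relative-error simulation on a manifold

**Motivation.** On a manifold, nearby parameters are not exponentially separated, so Lemma 2 is unavailable. We instead match the likelihood function of every output, typical or rare, near a base point.

**Setting.** Suppose that a map $\tilde F$, not necessarily continuous, and a number $\tau\in(0,1)$ satisfy
$$r<\tau\rho,\qquad r\,\mathrm{KL}(\tilde F(\nu)\|Q_\theta)\le\tau\,\mathrm{KL}(\nu\|P_\theta)\quad\text{for all }\nu,\theta.\tag{13}$$
In particular $\tilde F(P_\theta)=Q_\theta$.

**Lemma 3.** Assume (M) and (13), let $rm-O(1)\le n\le rm$, and let $\Theta_0\subset\Theta$ be compact. There is $C_0$ such that for all $H,\delta>0$ and large $m$, there are channels $K_{\theta_0}$, $\theta_0\in\Theta_0$, with exchangeable outputs and the following properties. Write
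$$h=\sqrt m(\theta-\theta_0),\qquad\Gamma=\frac{P_\theta^mK_{\theta_0}(y)}{Q_\theta^n(y)}.$$
Uniformly in $\theta,\theta_0\in\Theta_0$, $x$ and $y$:

(a) $|\Gamma-1|\le\delta+o(1)$ for $|h|\le H$.

(b) $\Gamma\le C_0+o(1)$ on each bounded set of $h$. For all $h$, $\Gamma\le C_1e^{C_1|h|}$, where $C_1$ may depend on $H,\delta$.

(c) Given $x$, with probability at least $1-\delta$, either $\nu_y$ is within $O(m^{-1/2})$ of $\tilde F(\nu_x)$, or $(\nu_x,\nu_y)$ is within $O(m^{-1/2})$ of $(P_{\theta_0},Q_{\theta_0})$.

*Proof.* Write $P_0,Q_0$ for $P_{\theta_0},Q_{\theta_0}$. Let $\mathcal I$ be the Fisher information of $P$ at $\theta_0$, and let $\mathcal J$ be $r$ times that of $Q$. By (13),
$$r\,\mathrm{KL}(Q_0\|Q_\theta)\le\tau\,\mathrm{KL}(P_0\|P_\theta),\qquad\text{hence}\qquad\mathcal J\preceq\tau\mathcal I.$$
Let $\gamma_A$ denote the density of $\mathcal N(0,A)$.

**Step 1: A weight with a prescribed likelihood function.** Take a law $\nu\ge(1-\tau)P_0$, a vector $\Delta$, a matrix $A\succ0$ and a radius $L'$. Put
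$$Z=\sqrt m(\nu_x-\nu),\qquad S=\sum_{a\in\mathcal X}Z(a)\nabla_\theta\log P_{\theta_0}(a).$$
Under $\nu^m$, the vector $S$ has covariance $V\succeq(1-\tau)\mathcal I$. Define
$$b(x)=\frac{\nu^m(x)}{P_0^m(x)}\,\frac{\gamma_A(S-\Delta)}{\gamma_V(S)}\,\mathbf 1\{|Z|\le L'\}.$$

If $x$ is sent to $y$ with probability $Q_0^n(y)b(x)$, the contribution to $\Gamma$ is
$$e^{-\Phi(\theta)}\,\mathbb E_{\nu^m}\Big[\frac{\gamma_A(S-\Delta)}{\gamma_V(S)}\,e^{\sqrt m\,Z\cdot\log(P_\theta/P_0)};\ |Z|\le L'\Big],\tag{14}$$
where
$$\Phi(\theta)=m\,\mathbb E_\nu\log\frac{P_0}{P_\theta}-\log\frac{Q_0^n(y)}{Q_\theta^n(y)}.$$
Suppose that $(\nu,\Delta,A)$ ranges over a compact set of admissible values and that
$$\Phi=h\cdot\Delta+\tfrac12h^\top Ah+o(1)\ \text{ for bounded }h,\qquad \Phi\ge-C(1+|h|)\ \text{ for all }h.\tag{15}$$
Then (14) is at most $C'e^{C'|h|}$. For bounded $h$, the central limit theorem shows that (14) is within $o(1)$ of
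$$e^{-h\cdot\Delta-h^\top Ah/2}\,\mathbb E\Big[\frac{\gamma_A(S-\Delta)}{\gamma_V(S)}e^{h\cdot S};\ |Z|\le L'\Big],\tag{16}$$
with $Z$ now Gaussian. The error is uniform, as one sees by passing to convergent subsequences of the parameters.

Without the cutoff, (16) equals $1$. So (16) is at most $1$, and it tends to $1$ as $L'\to\infty$, uniformly for $|h|\le H$.

**Step 2: Choosing the weight for each output.** Call $y$ *typical* if $\sqrt n|\nu_y-Q_0|\le L$, and *rare* otherwise. The radii $L,L_1,L_2$ are fixed in Step 3.

For typical $y$, take
$$\nu=P_0,\qquad\Delta=m^{-1/2}\nabla_\theta\log Q_{\theta_0}^n(y),\qquad A=\mathcal I-\mathcal J,\qquad L'=L_1.$$
Taylor expansion gives the first part of (15). The second follows from
$$\Phi=m\,\mathrm{KL}(P_0\|P_\theta)-n\,\mathrm{KL}(Q_0\|Q_\theta)+O(L|h|).$$

For rare $y$, take $\nu$ from Lemma 1(iii) with $\mu=\nu_y$. By (8), $\Psi$ has a minimum of value $0$ at $\theta_0$, and $\nabla^2\Psi(\theta_0)\succeq(1-\tau)\mathcal I$. Take
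$$\Delta=0,\qquad A=\nabla^2\Psi(\theta_0),\qquad L'=L_2.$$
Since $\Phi=m\Psi+O(|\theta-\theta_0|)$, (15) holds. These parameters lie in a compact set independent of $L$.

Write $b_y$ for the resulting weight. It depends on $y$ only through $\nu_y$.

**Step 3: Controlling the total mass.** Fix $\varepsilon>0$ and choose the radii in the following order.

1. Choose $L_2$ so that (16) is at least $1-\varepsilon$ for rare $y$ and $|h|\le H$.
2. Choose $L_0$ so that $G=\{x:\sqrt m|\nu_x-P_0|\le L_0\}$ has $P_\theta^m(G)\ge1-\varepsilon$ for $|h|\le H$.
3. Choose $L$ to satisfy the two requirements below.
4. Choose $L_1\ge L_0$ so that (16) is at least $1-\varepsilon$ for typical $y$ and $|h|\le H$.

For rare $y$, (6) and Lemma 1(iii) give $b_y(x)\le C_{L_2}e^{\sigma'n\mathrm{KL}(\nu_y\|Q_0)}$ with $\sigma'<1$. By (5), this bound is uniformly integrable under $Q_0^n$. The first requirement on $L$ is
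$$\sum_{y\text{ rare}}Q_0^n(y)b_y(x)\le\varepsilon/2\quad\text{for every }x.$$

For typical outputs, the central limit theorem in $y$ gives, uniformly in $x$,
$$\sum_{y\text{ typical}}Q_0^n(y)b_y(x)=\mathbf 1\{|Z|\le L_1\}\,\mathbb E\Big[\frac{\gamma_{\mathcal I-\mathcal J}(S-\Delta)}{\gamma_{\mathcal I}(S)};\ |W|\le L\Big]+o(1).$$
Here $W$ is the Gaussian limit of $\sqrt n(\nu_y-Q_0)$, and $\Delta\sim\mathcal N(0,\mathcal J)$ is the corresponding linear function of $W$. Without the cutoff on $W$, the expectation equals $1$ by Gaussian convolution. The second requirement on $L$ is that it be at least $1-\varepsilon$ for $x\in G$.

Now send $x$ to each typical $y$ with probability $(1-\varepsilon)Q_0^n(y)b_y(x)$, and to each rare $y$ with probability $Q_0^n(y)b_y(x)$. For large $m$, the unassigned mass $e(x)$ lies in $[0,1]$ and is at most $3\varepsilon$ on $G$.

**Step 4: Assigning the remaining mass.** With probability $e(x)$, draw $y$ from $\tilde F(\nu_x)^n$ conditioned on $\sqrt n|\nu_y-\tilde F(\nu_x)|\le2$. The conditioning event has probability at least $3/4$, by Chebyshev's inequality.

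By (6) and (13), this part contributes to $\Gamma$ at most
$$C\,\mathbb E_{P_\theta^m}\big[e(x)\,e^{\tau'm\mathrm{KL}(\nu_x\|P_\theta)}\big]\le C'\big(\mathbb E_{P_\theta^m}e(x)\big)^{c},$$
for some $\tau'<1$ and $c>0$. The inequality uses Hölder and (5), and its constants do not depend on $H$ or $\varepsilon$.

This contribution is always at most $C'$. For $|h|\le H$ it is at most $C'(4\varepsilon)^c$. Taking $\varepsilon$ small proves (a) and (b), with $C_0=1+C'$. Only the weights attached to rare outputs can violate (c), and their total mass is at most $\varepsilon/2$. ∎

### B.4 Main results

**Theorem 1 (Limits of lossless channels).** Assume (F) or (M). Lossless channels exist at every rate $0<r<\rho$ and at no rate $r>\rho$. For $0<r<\rho$, a continuous map $F$ is realized by lossless channels if and only if it satisfies (1). The channels can be chosen to depend on $x$ only through $\nu_x$. Under (F) they can be chosen exact.

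*Proof.*

**Step 1: Necessity.** Let $K_m$ be lossless. Additivity and contraction give $nR_\alpha(Q)\le mR_\alpha(P)+o(1)$, so $r\le\rho$.

Let $F_m(\nu)$ be the average marginal of $\nu^mK_m$. By (2) and data processing,
$$n\,\mathrm{KL}(F_m(\nu)\|Q_\theta)\le m\,\mathrm{KL}(\nu\|P_\theta)+o(1).\tag{17}$$
If $K_m$ realizes a continuous $F$, then (2), convexity and the law of large numbers give $F_m(\nu)\to F(\nu)$. Lower semicontinuity gives (1).

**Step 2: Creating slack.** Let $r<r_1<\rho$, let $F$ be continuous and satisfy (1), and fix $\eta>0$. If $\nu$ has finite relative entropy, put
$$\tilde F(\nu)=(1-t)F(\nu)+t\mu,$$
where $\mu$ comes from Lemma 1(i) at rate $r_1$. Otherwise let $\tilde F(\nu)$ be any law of finite relative entropy within $\eta$ of $F(\nu)$. Such laws exist by full support.

For small $t>0$ we have $\sup_\nu W_2(\tilde F(\nu),F(\nu))\le\eta$. Convexity gives (13) with $\tau=1-t+tr/r_1$.

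To obtain lossless channels without a prescribed $F$, take $t=1$ and ignore the closeness claims below.

**Step 3: Finite families.** By lower semicontinuity, each $\nu$ has a closed neighborhood $U_\nu$ on which $F$ varies by at most $\eta$ and such that
$$\inf_{U_\nu}\mathrm{KL}(\cdot\|P_\theta)>r\,\mathrm{KL}(\tilde F(\nu)\|Q_\theta)\quad\text{whenever }P_\theta\ne\nu.\tag{18}$$
Choose a finite subcover, with centers $\nu_i$, and put $\mu_i=\tilde F(\nu_i)$. Let $i(x)$ be the first index with $\nu_x\in U_{\nu_i}$, and let $T_\theta=\{x:\nu_{i(x)}=P_\theta\}$.

Fix $\zeta>0$. For $i=i(x)$, let $K^0(x)$ be $\mu_i^n$ conditioned on the event
$$\log\frac{d\mu_i^n}{dQ_\theta^n}\le n\big(\mathrm{KL}(\mu_i\|Q_\theta)+\zeta\big)\quad\text{for all }\theta.$$
This event has probability tending to $1$. For $\mu_i=Q_\theta$ the convergence is exponential by Hoeffding's inequality, which gives the first part of (9).

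In general $K^0(x)\le2e^{n(\mathrm{KL}(\mu_i\|Q_\theta)+\zeta)}Q_\theta^n$ for large $m$. For small $\zeta$, Sanov's bound and (18) give the second part of (9).

Lemma 2 now provides exact channels, and they satisfy
$$W_2(K(x),F(\nu_x)^n)\le(2\eta+o(1))\sqrt n.$$
Let $\eta\to0$ slowly.

**Step 4: Manifolds.** Fix a compact $\Theta_0$. For $r'>r$ close to $r$, (13) holds with $r'$ in place of $r$ and a larger $\tau<1$. Put $m'=\lceil n/r'\rceil$.

From the last $m-m'$ samples, compute a minimum-distance estimator $\tilde\theta\in\Theta_0$. Then apply the channel $K_{\tilde\theta}$ of Lemma 3 to the first $m'$ samples.

The map $\theta\mapsto P_\theta$ is bi-Lipschitz on $\Theta_0$, and $m-m'$ is proportional to $m$. So $h=\sqrt{m'}(\theta-\tilde\theta)$ has uniformly sub-Gaussian tails. The output probability of $y$, divided by $Q_\theta^n(y)$, is the average of $\Gamma$ over $\tilde\theta$. By (a) and (b), this differs from $1$ by at most
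$$\delta+(C_0+1)\,\mathbb P(|h|>H)+o(1),$$
uniformly in $y$ and $\theta\in\Theta_0$.

By (c) and the uniform continuity of $F$, the expectation of $|\nu_y-F(\nu_x)|$ is small, uniformly in $x$, when $\eta$, $\delta$ and $r'-r$ are small. Two exchangeable laws on $\mathcal Y^n$ can be coupled by drawing their empirical distributions, matching as many coordinates as possible, and applying one common random permutation. Hence $W_2^2(K(x),F(\nu_x)^n)/n$ is uniformly small as well.

A diagonal choice of $\Theta_0,\eta,r',H,\delta$ gives lossless channels that realize $F$.

In either regime, averaging over permutations of the input preserves these properties and makes the channel a function of $\nu_x$. ∎

**Theorem 2 (Optimal nonexpansive rate).** Assume (F) or (M). Lossless nonexpansive channels exist at every rate $0<r<\rho_W$ and at no rate $r>\rho_W$. Under (F) they can be chosen exact. If $\Theta,\mathcal X,\mathcal Y$ are all finite, they can also be chosen without defect for all large $m$.

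*Proof.*

**Step 1: Necessity.** Theorem 1 gives $r\le\rho$. Couple $\nu^m$ and $\nu'^m$ optimally. Convexity and (2) give
$$nW_2^2(F_m(\nu),F_m(\nu'))\le mW_2^2(\nu,\nu')+o(m).$$
Together with (17), this shows that any pointwise cluster point of $(F_m)$ satisfies (1) and (7). Such a point exists by compactness, so Lemma 1(ii) gives $r\le\rho_W$.

**Step 2: Sufficiency.** Realize the map $F$ of Lemma 1(ii) using Theorem 1. Since
$$W_2^2(F(\nu_x)^n,F(\nu_{x'})^n)\le mW_2^2(\nu_x,\nu_{x'})\le d(x,x')^2,$$
the triangle inequality shows that the channels are nonexpansive.

**Step 3: Flattening $F$ near the family.** Now let all spaces be finite, and take $F$ from Lemma 1(ii) at a rate in $(r,\rho_W)$. On a finite space, $W_2^2(\nu,\nu')\ge c|\nu-\nu'|$, and $W_2^2$ is Lipschitz in each argument.

Put $w(t)=\min\{1,\eta\log_+(\eta/t)\}$ and
$$\pi_\theta(\nu)=(1-w(t))\nu+w(t)P_\theta,\qquad t=|\nu-P_\theta|.$$
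For $t\le t'$ we have $t\,(w(t)-w(t'))\le\eta(t'-t)$. So if $t'=|\nu'-P_\theta|\ge t$, joint convexity gives
$$W_2^2(\pi_\theta\nu,\pi_\theta\nu')\le(1-w(t))W_2^2(\nu,\nu')+(w(t)-w(t'))W_2^2(P_\theta,\nu')\le(1+C\eta)W_2^2(\nu,\nu').$$

Let $\hat F=F\circ\pi_1\circ\dots\circ\pi_k$. The map $\pi_\theta$ does not increase $\mathrm{KL}(\cdot\|P_\theta)$. For $j\ne\theta$, the map $\pi_j$ acts only within distance $\eta$ of $P_j$, so it changes this entropy by a factor tending to $1$ as $\eta\to0$.

For small $\eta$, therefore, $\hat F$ satisfies (1) and (7) with both right sides multiplied by some $\tau<1$. Moreover $\hat F=Q_\theta$ on a neighborhood $U_\theta$ of $P_\theta$.

**Step 4: Removing the defect.** Let $K^0(x)$ be $\hat F(\nu_x)^n$ conditioned on $|\nu_y-\hat F(\nu_x)|\le\zeta$. This event fails with uniformly exponentially small probability. So the first part of (9) holds with $T_\theta=\{x:\nu_x\in U_\theta\}$.

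The density of $K^0(x)$ relative to $Q_\theta^n$ is at most $2e^{n\mathrm{KL}(\nu_y\|Q_\theta)}$. On the conditioning event, uniform continuity of KL bounds this by
$$2\exp\big(\tau m\,\mathrm{KL}(\nu_x\|P_\theta)+m\,\omega(\zeta)\big),\qquad\text{where }\omega(\zeta)\to0\text{ as }\zeta\to0.$$
There are polynomially many empirical distributions $\nu$, each of probability at most $e^{-m\mathrm{KL}(\nu\|P_\theta)}$. This entropy is bounded away from zero outside $U_\theta$. So the second part of (9) holds for small $\zeta$.

Lemma 2 gives exact channels exponentially close to $\hat F(\nu_x)^n$ in total variation. Hence
$$W_2^2(K(x),K(x'))\le\tau\,d(x,x')^2+O(me^{-c'm}).$$
For $x\neq x'$, the distance $d(x,x')$ is bounded below independently of $m$. The right side is therefore at most $d(x,x')^2$ for large $m$. ∎

**Remark.** For the example of Section 2.1, $\rho_W\ge1$ would give a map satisfying (1) and (7) with $r=1$. By (3), it would preserve $P_1$ and the uniform law, contradicting (7). Hence $\rho_W<1$.

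### B.5 Additive divergences

Fix $k\ge2$. Let $\mathfrak E$ be the set of $k$-tuples of positive laws on finite metric spaces, up to isometry. The laws in a tuple need not be distinct.

**Theorem 3.** A function $D:\mathfrak E\to[0,\infty)$ is additive on products and contracts under nonexpansive channels without defect if and only if it lies in the pointwise closure of the convex cone generated by the $R_\alpha$ and the $E_{w,a}$.

*Proof.* The generators of the cone have both properties, and both pass to pointwise limits.

Conversely, suppose $D$ has both properties but lies outside the closure. Separation in $\mathbb R^{\mathfrak E}$ gives finitely many tuples $P^{(i)}$ and reals $c_i$ with
$$\sum_ic_iD(P^{(i)})<0\le\sum_ic_iD'(P^{(i)})\quad\text{for every }D'\text{ in the cone}.$$
Both inequalities survive a small increase of the coefficients. We may thus add a tuple of distinct laws with a positive coefficient, make all coefficients rational, and rescale them to integers.

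Let $P$ be the product of the tuples with positive coefficients, and $Q$ the product of those with negative coefficients, with multiplicities $|c_i|$. Then $\rho_W\ge1$ but $D(P)<D(Q)$. Theorem 2 gives $mD(P)\ge\lfloor rm\rfloor D(Q)$ for every $r<1$ and all large $m$, a contradiction. ∎

### B.6 Encoders and latent geometry

Take $Q=P$, and let $\phi$ be a continuous map from $\mathcal P(\mathcal X)$ to a Hilbert space. We say that $\phi$ has *lossless $\beta$-Lipschitz generators* if, for every $0<r<1$, there are lossless channels $x\mapsto\mathcal G_m(\phi(\nu_x))$ with
$$W_2(\mathcal G_m(z),\mathcal G_m(z'))\le\sqrt n\,\big(\beta\|z-z'\|+o(1)\big),$$
uniformly over codes $z,z'$ of sets of size $m$.

**Corollary 1.** Assume (F) or (M).

(i) If $\phi$ has lossless $\beta$-Lipschitz generators, there is a $\beta$-Lipschitz map $g$ from the range of $\phi$ to $(\mathcal P(\mathcal X),W_2)$ with
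$$\mathrm{KL}(g(\phi(\nu))\|P_\theta)\le\mathrm{KL}(\nu\|P_\theta)\quad\text{for all }\nu,\theta.$$
For injective $\phi$, the converse holds.

(ii) If $\phi$ has such generators and is $\lambda$-Lipschitz for $W_2$, then on the log-convex hull
$$\beta^{-1}W_2(P_\alpha,P_{\alpha'})\le\|\phi(P_\alpha)-\phi(P_{\alpha'})\|\le\lambda W_2(P_\alpha,P_{\alpha'}).$$

(iii) For every $C$, there are two positive laws on a finite subset of $\mathbb R^3$ for which every such encoder has $\lambda\beta>C$.

*Proof.* (i) By (2), convexity and the law of large numbers,
$$\limsup_mW_2(F_m(\nu),F_m(\nu'))\le\beta\|\phi(\nu)-\phi(\nu')\|.$$
Take pointwise cluster points, first as $m\to\infty$ and then as $r\to1$. The limit factors as $g\circ\phi$ with $g$ $\beta$-Lipschitz, and (17) gives the entropy inequality.

Conversely, $\rho=1$, so Theorem 1 realizes $g\circ\phi$ at each rate $r<1$. The channels depend only on $\nu_x$, and hence only on $\phi(\nu_x)$ by injectivity. The triangle inequality gives the required Lipschitz bound.

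(ii) Average the inequalities in (i) with weights $\alpha$, at $\nu=P_\alpha$. By (3), $\mathrm{KL}(g(\phi(P_\alpha))\|P_\alpha)\le0$. So $g\circ\phi$ fixes $P_\alpha$, and both bounds follow.

(iii) Andoni, Naor and Neiman [15] prove that finite subsets of $(\mathcal P_2(\mathbb R^3),W_2)$ do not embed in Hilbert space with bounded distortion. By approximation, there are laws $\mu_0,\dots,\mu_N$ with finite, disjoint supports that require distortion greater than $2C$. Set
$$P_1\propto\sum_ie^{-Mi^2}\mu_i,\qquad P_2\propto\sum_ie^{-M(i-N)^2}\mu_i.$$
For $\alpha=(1-j/N,\,j/N)$ we have $P_\alpha\propto\sum_ie^{-M(i-j)^2}\mu_i$, which tends to $\mu_j$ as $M\to\infty$. For large $M$ the log-convex hull therefore requires distortion greater than $C$, and (ii) gives $\lambda\beta>C$. ∎
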